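# A Power Law for the Rates of Finite-Level Quantized Polar Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest rate of polar codes when the successive cancellation decoder, or a degrading construction, is restricted to $D\ge3$ symmetric levels. The quantizers may be randomized and may depend on the synthetic channel, but not on the position within a stage. For every binary-input memoryless symmetric channel, we determine this rate up to a factor that depends only on $D$. It is a weak moment of order $\rho_D>2$ of the soft channel output, whereas capacity is comparable to the second moment. We show that $\rho_3=1/\log_2(4/3)$. Consequently, the exponent in the bound $I(W)^{1.24}$, found numerically by Inan and Telatar, can be lowered to $1.2047\ldots$ at the price of a constant factor, and no three-level procedure of this kind lowers it further. For large $D$, $\rho_D-2$ is of order $D^{-2}$. With any fixed $D$, the energy per bit that these decoders need on the Gaussian channel therefore diverges as the rate tends to zero.

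## I. Introduction

Polar codes [1] attain the capacity $I(W)$ of a binary-input memoryless symmetric (BMS) channel $W$ by repeating one operation. Two uses of $W$ are converted into a worse channel $W^-$ and a better channel $W^+$, with no loss of total capacity. After $n$ rounds there are $2^n$ synthetic channels $W^{\boldsymbol s}$, $\boldsymbol s\in\{+,-\}^n$. Nearly all of them are close to perfect or close to useless, and data is sent over the former.

The successive cancellation (SC) decoder follows the same recursion on log-likelihood ratios (LLRs):
$$\tanh\frac{L^-}{2}=\tanh\frac L2\,\tanh\frac{L'}2,\qquad L^+=L+L'. \tag{1}$$
A real decoder must round these values to a finite number $D$ of levels. So must a construction algorithm that tracks their distributions [4], [5]. Rounding reduces the fraction of channels that become perfect.

Let $\gamma(W)$ be this fraction for the three-level rule that keeps only signs. Hassani and Urbanke [2] showed that this rule polarizes and achieves all rates below $\gamma(W)$. Inan and Telatar [3] started from $I(W)^2\le\gamma(W)\le I(W)$ for three-output channels. By a numerical check, they improved the lower bound to $I(W)^{1.24}$ on the region reached after a plus transform. Two questions remain:

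1. How far can the exponent $1.24$ be lowered, with the sign rule or with another three-level procedure?
2. What do more levels buy? The $D$-level rate bounds in [3] rest on a reduction to the three-level dynamics. The guarantees in [2], [5] bound the additive gap to capacity, and say nothing once $I(W)$ is smaller than that gap.

Both questions concern channels of low capacity. See [6] for unquantized polar codes in this regime, and [7] for three-level decoders at short lengths. A single quantization costs at most a logarithmic factor at low capacity [8]. We find that repeated quantization costs a power.

The closest work in technique is that of Jain, Koehler, Liu and Mossel [9]. They showed that bounded messages shift the threshold for reconstruction on trees, by an amount between two inverse powers of the alphabet size. From them we take the ideas of comparing the soft output with a sum of independent copies, controlling its fourth moment, and using its closeness to a Gaussian. Our growth constant is analogous to the amplification exponent of read-once formulas [10].

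For the procedures defined in Section III, our main results are:

- (i) On a three-output channel, the sign rule is within a factor $80$ of the best three-level procedure. The least $\kappa$ for which $\gamma(W)\ge c\,I(W)^\kappa$ holds on all such channels is $1/\log_2(16/9)=1.2047\ldots$.
- (ii) For every $D\ge3$ there is an exponent $\rho_D$ such that the best $D$-level rate of every BMS channel equals $\sup_\tau \tau^{\rho_D}\Pr(|\tanh(L/2)|\ge\tau)$, up to a factor depending only on $D$. For three-output and Gaussian channels the factor is absolute.
- (iii) Every $\rho_D$ exceeds $2$, and for large $D$ we locate $\rho_D-2$ within a factor $2+o(1)$. On the Gaussian channel, the energy per bit can stay bounded at rate $R\to0$ if and only if $D=\Omega(\sqrt{\log(1/R)})$.

## II. Notation

Logarithms are binary, and $a\wedge b\triangleq\min\{a,b\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$, and $A\asymp_D B$ if the constants may depend on $D$. For a random variable $X$, we let $X'$ be an independent copy and $\|X\|_k\triangleq(\mathbb E|X|^k)^{1/k}$. A uniform sign is denoted by $\xi$.

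We write $X\preceq Y$ if $\mathbb E f(X)\le\mathbb E f(Y)$ for all convex $f$. This order is preserved by independent sums. By Strassen's theorem [11], $X\preceq Y$ holds if and only if some coupling satisfies $\mathbb E[Y|X]=X$. For symmetric variables, $|X|\le|Y|$ implies $X\preceq Y$, and
$$\|X\|_1\,\xi\preceq X\preceq\|X\|_\infty\,\xi. \tag{2}$$

The *soft output* of $W$ is $T=T_W\triangleq\tanh(L/2)$, with a uniformly distributed input. It is symmetric and lies in $[-1,1]$. We use three standard facts [12, Ch. 4]. A BMS channel $V$ is degraded with respect to $W$ if and only if $T_V\preceq T_W$. The soft output of $W^-$ has the law of $TT'$. Finally,
$$\frac{\mathbb E T^2}{2\ln2}\le I(W)\le\mathbb E T^2. \tag{3}$$

A BMS channel with at most three outputs is equivalent to some $W_{q,t}$, $q,t\in[0,1]$. This channel erases with probability $1-q$, and otherwise flips its input with probability $(1-t)/2$. We put $\mu\triangleq qt$. In the notation of [3], $q=p+m$ and $\mu=p-m$.

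## III. Finite-Level Procedures and Their Rates

**Definition 1** ($D$-level procedure). A $D$-level procedure for $W$ is a family of BMS channels $\tilde W^{\boldsymbol s}$, $\boldsymbol s\in\{+,-\}^*$, each with at most $D$ outputs. The channel $\tilde W^{\emptyset}$ is degraded with respect to $W$, and $\tilde W^{\boldsymbol s\pm}$ is degraded with respect to $(\tilde W^{\boldsymbol s})^\pm$.

The degrading maps are the lookup tables of an SC decoder with $D$-valued messages. There is one table for each $\boldsymbol s$, and it may be randomized.

**Example 1.** All static and dynamic $D$-quantization procedures of [3] are $D$-level procedures. So are the degrading constructions of [4], [5] with at most $D$ output letters. The *sign rule* is the three-level procedure that replaces each result of (1) by its sign in $\{-1,0,1\}$.

Let $\boldsymbol S_n$ consist of the first $n$ terms of an i.i.d. uniform sequence in $\{+,-\}$. By data processing, $I(\tilde W^{\boldsymbol S_n})$ is a bounded supermartingale. Call its limit $I_\infty$.

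**Definition 2** (Rate). The rate of a procedure is $\Pr(I_\infty=1)$. Its supremum over $D$-level procedures is $\gamma_D(W)$. The rate of the sign rule is $\gamma(W)$.

Thus $\gamma_D(W)$ is the supremum of the rates at which these decoders are reliable. Indeed, a reliable code can use only channels of capacity near one. Such channels can be handed to the sign rule, as in [3, Lemma 8]. This loses a vanishing fraction by Lemma 2 below, and the result is reliable by [2].

If $V=\tilde W^{(+)^k}$ for some $D$-level procedure, then considering only that branch gives
$$\gamma_D(W)\ge2^{-k}\gamma_D(V). \tag{4}$$
The same holds for $\gamma$ along the sign rule.

The next lemma compares the plus transform with ordinary addition. It holds exactly, with no assumption of low capacity.

**Lemma 1.** *For every BMS channel, $T_{W^+}\preceq T+T'$.*

*Proof.* All variables are symmetric, so it suffices to test even convex functions. Condition on the two magnitudes, say $a\ge b$. Then $|T_{W^+}|$ equals $(a\pm b)/(1\pm ab)$ with probability $(1\pm ab)/2$. It has mean $a$ and lies in $[a-b,a+b]$. The variable $|T+T'|$ has the same mean and is supported on the endpoints of this interval. ∎

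## IV. Three-Level Case

In this section,
$$\rho\triangleq\frac1{\log(4/3)}=2.4094\ldots,\qquad\kappa\triangleq\frac\rho2=1.2047\ldots.$$
In our parameters, the iterations of the sign rule [2], [3] read
$$q^-=q^2,\quad\mu^-=\mu^2,\qquad q^+=2q-\tfrac32q^2+\tfrac12\mu^2,\quad\mu^+=(2-q)\mu. \tag{5}$$
By [2, Lemma 4], the pair $(q,\mu)$ converges almost surely to $(1,1)$ or $(0,0)$.

### A. Growth under the Sign Rule

We follow the signal-to-noise ratio $K\triangleq\mu^2/(q-\mu^2)$ of a message. The first lemma treats large $K$. It uses a variant of the submartingale in [2, Lemma 5].

**Lemma 2.** $\gamma(W_{q,t})\ge h(K)\triangleq1-\sqrt{2/(1+K)}$.

*Proof.* Put $r=\sqrt{q^2-\mu^2}$. From (5), $q^++q^-=2q-r^2/2$ and
$$r^-=r\sqrt{2q^2-r^2},\qquad r^+=r\sqrt{4-6q+2q^2+r^2/4}\le r\left(2-\tfrac32q\right).$$
The Cauchy–Schwarz inequality gives $\sqrt{2q^2-r^2}+r/\sqrt8\le\frac32q$. Hence $r^++r^-\le2r-r^2/\sqrt8$, and $q-\sqrt2\,r$ is a submartingale. Its limit is the indicator of $\{I_\infty=1\}$.

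With $J=\mu^2/q=K/(1+K)$, we obtain $\gamma\ge q-\sqrt{2q(q-J)}$. For fixed $J$, this expression decreases on $J\le q\le1$. Its value at $q=1$ is $h(K)$. ∎

**Lemma 3.** *Under the sign rule, $K^+\ge\frac{16}9K$ and $K^+\ge2K/(1+q/4)$.*

*Proof.* By (5),
$$q^+-(\mu^+)^2=\left(2-\tfrac32q\right)(q-\mu^2)-(1-q)\left(\tfrac32-q\right)\mu^2.$$
Thus $K^+\ge K(2-q)^2/(2-\frac32q)$. The claims follow from the identities
$$(2-q)^2=\tfrac{16}9\left(2-\tfrac32q\right)+\left(q-\tfrac23\right)^2,\qquad(2-q)^2\left(1+\tfrac q4\right)=4-3q+\tfrac{q^3}4.\qquad∎$$

### B. A Limit on All Three-Level Procedures

Let $a\triangleq1-1/\rho=\log(3/2)$ and $H(x)\triangleq(x\wedge\frac23)^a$. Define
$$F(W_{q,t})\triangleq\big(\mu/H(q)\big)^\rho,$$
with $F=0$ when $\mu=0$.

**Lemma 4.** *Let $W=W_{q,t}$, and let $U$ be a BMS channel with at most three outputs. If $U$ is degraded with respect to $W$, $W^-$ or $W^+$, then $F(U)$ is at most $F(W)$, $F(W)^2$ or $2F(W)$, respectively.*

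*Proof.* For a channel $V$, let $\Phi_V(x)$ be the maximum of $\mathbb E[|T_V|\mathbf 1_{\mathcal A}]$ over possibly randomized events $\mathcal A$ of probability $x$. If $U$ is degraded with respect to $V$, its parameters satisfy $\mu_U\le\Phi_V(q_U)$.

In our three cases, $\Phi_V$ is piecewise linear, starts at the origin, and is constant after its last vertex. Since $H$ is concave and nondecreasing, it suffices to bound $\Phi_V/H$ at the vertices.

For $W$, the only vertex is $(q,\mu)$. For $W^-$ it is $(q^2,\mu^2)$, and $H(q^2)\ge H(q)^2$. This proves the first two claims.

For $W^+$, the vertices are $(q^+,\mu^+)$ and $((q^2+\mu^2)/2,\,q\mu)$. The latter corresponds to two unerased inputs that agree. Since $(4/3)^\rho=2$, it is enough to prove
$$(2-q)H(q)\le\tfrac43H\!\left(2q-\tfrac32q^2\right),\qquad qH(q)\le\tfrac43H(q^2/2). \tag{6}$$

For $q\le2/3$, the first inequality reduces to $2-q\le\frac43(2-\frac32q)^a$. Equality holds at $0$ and $2/3$, and the right side is concave. For $q=\frac23(1+x)$ with $0\le x\le\frac12$, it reduces to $1-x/2\le(1-x^2)^a$. This follows from $1-x/2\le1-x^2$.

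The second inequality reads $q^{1-2a}H(q)\le8/9$. As $\frac12<a<1$, the left side is largest at $q=2/3$, where it equals $(2/3)^{1-a}<0.85$. ∎

### C. The Optimal Exponent

**Theorem 1.** *For all $q,t\in[0,1]$,*
$$\tfrac1{20}\,qt^\rho\le\gamma(W_{q,t})\le\gamma_3(W_{q,t})\le4\,qt^\rho.$$

*Proof.* We may assume $qt>0$. For $y\in[9/5,16/5]$ we have $h(y)\ge0.07\,y^\kappa$. Indeed, the difference is concave, and at the endpoints the inequality follows from $0.154>0.07\cdot2.04$ and $0.309>0.07\cdot4.08$.

Suppose $K\ge y$ for some $0<y\le1$. Choose $j$ with $(16/9)^jy\in[9/5,16/5]$ and take $j$ plus steps. Since $(16/9)^\kappa=2$, Lemmas 2 and 3 give
$$\gamma\ge2^{-j}h\big((16/9)^jy\big)\ge0.07\,y^\kappa. \tag{7}$$

Now start from $W_{q,t}$, for which $K\ge qt^2$. Take $k$ plus steps, where $x\triangleq2^kq\in(\frac12,1]$. Each step at most doubles $q$, so the second bound of Lemma 3 shows that the final ratio is at least $xe^{-x/4}t^2$. By (7),
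$$\gamma(W_{q,t})\ge0.07\,x^{\kappa-1}e^{-\kappa x/4}\,qt^\rho.$$
The factor $x^{\kappa-1}e^{-\kappa x/4}$ is log-concave and exceeds $0.73$ at both $x=\frac12$ and $x=1$. This proves the lower bound.

For the upper bound, let $\psi(x)=1-(1-(x\wedge1))^2$. We claim that
$$\psi(2x)+\psi(x^2)\le2\psi(x),\qquad x\ge0.$$
For $x\le\frac12$, the two sides differ by $x^4$. For $\frac12\le x\le1$, the claim is $2(1-x)^2\le(1-x^2)^2$, which holds since $(1+x)^2\ge2$. For $x\ge1$ it is trivial.

By Lemma 4, $\psi(F(\tilde W^{\boldsymbol S_n}))$ is therefore a supermartingale under every three-level procedure. On $\{I_\infty=1\}$ it tends to one, because $F\ge\mu^\rho\ge I^\rho$. Hence
$$\gamma_3(W_{q,t})\le2F(W_{q,t})\le2(3/2)^{\rho-1}qt^\rho\le4qt^\rho.\qquad∎$$

Since $qt^\rho=q^{1-\kappa}(qt^2)^\kappa$, inequality (3) gives the answer to the first question.

**Corollary 1.** *Every three-output BMS channel satisfies $\gamma(W)\ge I(W)^\kappa/20$. If $q\ge\frac12$, then also $\gamma_3(W)\le7\,I(W)^\kappa$.*

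One plus step of the sign rule turns a binary symmetric channel into a channel with $q\ge\frac12$. That channel lies in the region $\mathcal R_3^+$ of [3, Lemmas 2 and 4], and its capacity can be arbitrarily small. So no exponent below $\kappa$ is valid even on that region, whatever the constant and the three-level procedure. Because of the factor $1/20$, our lower bound exceeds $I(W)^{1.24}$ only at very small capacities.

## V. $D$-Level Case

For general $D$ we have no explicit recursion. We define the exponent by the linear problem that Lemma 1 suggests.

**Definition 3** ($D$-chain). A $D$-chain is a sequence $X_0,X_1,\ldots$ of bounded symmetric random variables such that, for every $j\ge0$, $X_{j+1}$ takes at most $D$ values and $X_{j+1}\preceq X_j+X_j'$. Let $\Gamma_n$ be the supremum of $\|X_n\|_1$ over $D$-chains with $X_0=\xi$, and put
$$g_D\triangleq\sup_{n\ge1}\Gamma_n^{1/n},\qquad\rho_D\triangleq1/\log g_D.$$

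From now on we write $g=g_D$ and $\rho=\rho_D$, so that $g^\rho=2$.

By Strassen's theorem, each step of a chain is realized by a Markov kernel $\pi_j$. It draws $X_{j+1}$ from the value of $X_j+X_j'$ so that
$$\mathbb E[X_j+X_j'\mid X_{j+1}]=X_{j+1}. \tag{8}$$
Averaging the coupling with its reflection, we may assume that $\pi_j$ commutes with negation.

For a bounded variable $X$, define
$$M(X)\triangleq\sup_{\tau>0}\tau^\rho\Pr(|X|\ge\tau),\qquad\Lambda(X)\triangleq\int_0^\infty\Pr(|X|>\tau)^{1/\rho}\,d\tau.$$

**Lemma 5.** *For $D\ge3$ we have $4/3\le g\le\sqrt2$. There is an absolute constant $C_0\ge1$ such that, for all $D\ge3$ and $n\ge0$:*

- *(i) some $D$-chain with $X_0=\xi$ has $\|X_n\|_1\ge g^n/C_0$;*
- *(ii) every $D$-chain has $\|X_n\|_2\le C_0\,g^n\Lambda(X_0)$.*

Lemma 5 is proved in Appendix A. Neither part loses a subexponential factor, and this lets us determine the rate up to constants.

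**Theorem 2.** *For every $D\ge3$ and every BMS channel $W$ with soft output $T$,*
$$c\,M(T)\le\gamma_D(W)\le C\min\{\Lambda(T)^{\rho_D},\ D^{\rho_D}M(T)\}.$$
*In particular, $\gamma_D(W)\asymp_D M(T)$ and $\gamma_D(W_{q,t})\asymp qt^{\rho_D}$.*

Comparison with Theorem 1 as $t\to0$ shows that $\rho_3=1/\log(4/3)$.

*Proof.* **Upper bound.** We may assume $\Lambda\triangleq\Lambda(T)>0$. Fix a procedure and let $T_j$ be the soft output of $\tilde W^{(+)^j}$. Then $T_0\preceq T$, and by Lemma 1 the sequence $T,T_1,T_2,\ldots$ is a $D$-chain. Lemma 5 and (3) give
$$I(\tilde W^{(+)^j-})\le(\mathbb E T_j^2)^2\le(C_0g^j\Lambda)^4.$$

Let $k\ge0$ be the largest integer with $g^k\Lambda\le1$. Condition on the position of the first minus and use the supermartingale property:
$$\mathbb E I_\infty\le2^{-k}+\sum_{j<k}2^{-j-1}(C_0g^j\Lambda)^4\le C2^{-k}\le C\Lambda^\rho.$$
The middle step uses $g^4/2\ge128/81$, and the last uses $g^{k+1}\Lambda>1$.

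The same argument applied to $\tilde W^\emptyset$ bounds the rate by $C\Lambda(T_0)^\rho$. Couple $T_0$ and $T$ so that $T_0=\mathbb E[T|T_0]$. If $\mathcal A=\{|T_0|\ge\tau\}$ has probability $x$, then
$$\tau x\le\mathbb E[|T|\mathbf 1_{\mathcal A}]\le\int_0^\infty\big(x\wedge M(T)u^{-\rho}\big)\,du\le2M(T)^{1/\rho}x^{1-1/\rho}.$$
The variable $|T_0|$ has at most $D/2$ nonzero values $\tau_i$. Therefore
$$\Lambda(T_0)\le\sum_i\tau_i\Pr(|T_0|\ge\tau_i)^{1/\rho}\le D\,M(T)^{1/\rho}.$$

**Lower bound for $W_{1,t}$.** Let $t>0$ and $\theta_j\triangleq C_0tg^j$. If $\theta_0>1/(8C_0^2)$, then $t\ge c$ and Theorem 1 suffices. Otherwise, let $n$ be the largest integer with $\theta_n\le1/(8C_0^2)$, so that $\theta_n\ge1/(12C_0^2)$.

Take a chain from Lemma 5(i) and use its kernels as decoder tables along the branch $(+)^n$. That is, label the channel outputs by $\pm1$. At each step, add the two messages, after the usual sign correction by the decoded bit, and apply $\pi_j$. The resulting channels are BMS and have at most $D$ outputs.

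Under the all-zero input, the message at level $j$ has a density with respect to the law of $X_j$. Write it as $1+f_j(x)$, where $f_j(x)=tx+e_j(x)$. Then $e_0=0$, and both $f_j(X_j)$ and $e_j(X_j)$ have mean zero. By (8),
$$e_{j+1}(X_{j+1})=\mathbb E\big[e_j(X_j)+e_j(X_j')+f_j(X_j)f_j(X_j')\,\big|\,X_{j+1}\big].$$
The three terms are orthogonal. Lemma 5(ii) gives $t\|X_j\|_2\le\theta_j$, so $E_j\triangleq\|e_j(X_j)\|_2$ satisfies
$$E_{j+1}^2\le2E_j^2+(\theta_j+E_j)^4.$$

We claim that $E_j\le4\theta_j^2$ for $j\le n$. If this holds for $j<n$, then $E_j\le\theta_j$. Since $g^4>3$, it follows that $E_{j+1}^2\le48\theta_j^4\le16\theta_{j+1}^4$.

The sign of the last message is thus a three-output channel with
$$\mu\ge t\|X_n\|_1-E_n\ge\frac{\theta_n}{C_0^2}-4\theta_n^2\ge\frac1{24C_0^4}.$$
By Theorem 1, the sign rule has rate at least $\mu^3/20\ge c$ on this channel. Since $tg^n\le1$, inequality (4) gives $\gamma_D(W_{1,t})\ge c2^{-n}\ge ct^\rho$.

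**Lower bound for general $W$.** Fix $t>0$ with $q\triangleq\Pr(|T|\ge t)>0$, and degrade $W$ to $W_{q,t}$. Take $k$ plus steps, where $2^kq\in(\frac12,1]$, each time forwarding the first unerased input. This yields $W_{q',t}$ with $q'\ge1-e^{-1/2}>1/3$, which degrades to $W_{1,t/3}$. Hence
$$\gamma_D(W)\ge2^{-k}\gamma_D(W_{1,t/3})\ge c\,qt^\rho.$$
Take the supremum over $t$. ∎

To compare $\gamma_D$ with capacity, we need to know how close $\rho_D$ comes to $2$. The next theorem is proved in Appendix B.

**Theorem 3.** *We have $\rho_D>2$ for every $D\ge3$, and*
$$\frac{\sqrt3\,\pi}{2\ln2}\le\liminf_{D\to\infty}D^2(\rho_D-2)\le\limsup_{D\to\infty}D^2(\rho_D-2)\le\frac{\sqrt3\,\pi}{\ln2}.$$

**Corollary 2.** *Let $D\ge3$.*

- *(i) For $0<I\le1$, the infimum of $\gamma_D(W)$ over BMS channels of capacity $I$ is $\asymp_D I^{\rho_D/2}$.*
- *(ii) On a family of BMS channels of positive capacity, $\inf\gamma_D(W)/I(W)>0$ if and only if $\inf\Pr(|T_W|\ge\tau)/I(W)>0$ for some $\tau>0$. This condition does not depend on $D$.*
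- *(iii) On the binary-input Gaussian channel, the least energy per bit at which $D$-level procedures achieve a rate $R\le c$ satisfies*
$$E_b/N_0\asymp R^{-(1-2/\rho_D)}.$$
*If $D$ depends on $R$, this stays bounded as $R\to0$ if and only if $D=\Omega(\sqrt{\log(1/R)})$.*

*Proof.* (i) By (3),
$$I(W)\le\int_0^\infty2u\big(1\wedge M(T)u^{-\rho}\big)\,du=\frac{\rho}{\rho-2}M(T)^{2/\rho}.$$
Theorem 2 gives the lower bound, and the channels $W_{1,t}$ give the upper bound.

(ii) For $0<\tau\le1$, Markov's inequality gives
$$\tau^\rho\Pr(|T|\ge\tau)\le M(T)\le\Pr(|T|\ge\tau)+\tau^{\rho-2}\,\mathbb E T^2.$$
Apply Theorem 2 and (3), taking $\tau$ small for the forward implication.

(iii) Let the output be $Y=\sqrt s\,\xi+Z$, where $Z$ is standard Gaussian and $s\le1$. Then $T=\tanh(\sqrt s\,Y)$. We have $|T|\le\sqrt s(1+|Z|)$ and $\Pr(|T|\ge\sqrt s/2)\ge\Pr(Z\ge1)$. Thus $\Lambda(T)\le C\sqrt s$ and $M(T)\ge cs^{\rho/2}$, so $\gamma_D\asymp s^{\rho/2}$. For $s>1$, both $\gamma_D$ and $M(T)$ are $\asymp1$. Now use $E_b/N_0=s/(2R)$ and Theorem 3. ∎

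For three levels, $1-2/\rho_3=\log(9/8)$. Up to a bounded total, each halving of the rate therefore costs $0.51$ dB. By (ii), if three levels fail to keep a constant fraction of capacity on a family of channels, then every fixed number of levels fails.

The upper bounds apply to all procedures of [3], and to the rates certified by the degrading constructions of [4], [5]. The matching procedure in Theorem 1 is deterministic and static, whereas the one in Theorem 2 may use randomized tables. We do not know $\rho_D$ in closed form for $D\ge4$.

## Appendix

### A. Proof of Lemma 5

Replacing $X_0$ by a larger variable in the order $\preceq$ leaves a chain valid. By (2), a chain ending in $X_n$ can therefore be continued by any chain that starts at $\|X_n\|_1\xi$. Hence $\Gamma_{n+k}\ge\Gamma_n\Gamma_k$, and $\Gamma_n^{1/n}\to g$ by Fekete's lemma. The variance at most doubles in a step, so $g\le\sqrt2$.

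Consider the chain $X_{j+1}=\mathbb E[X_j+X_j'\mid\operatorname{sign}(X_j+X_j')]$ started at $\xi$. With $q_j=\Pr(X_j\ne0)$, it satisfies
$$\|X_{j+1}\|_1=(2-q_j)\|X_j\|_1,\qquad q_{j+1}=2q_j-\tfrac32q_j^2\le\tfrac23.$$
Thus $\Gamma_k\ge(4/3)^{k-1}$. It follows that $g\ge4/3$ and
$$\Gamma_j\le(3/4)^{n-j-1}\Gamma_n,\qquad j<n. \tag{9}$$

We also need to split chains. Fix a chain and its kernels. The map
$$f\longmapsto\mathbb E[f(X_j)+f(X_j')\mid X_{j+1}=\cdot\,]$$
is linear, sends odd functions to odd functions, and by (8) sends the identity to the identity. By Jensen's inequality, iterating these maps on a bounded odd function produces a $D$-chain. So a decomposition of $X_0$ into a finite sum of bounded odd functions of $X_0$ decomposes the whole chain into a sum of $D$-chains.

*Step 1: the first moment.* Let $b_n$ be the supremum of $\|X_n\|_1$ over chains with $\|X_0\|_4\le1$. Split $X_0=A_0+B_0$, where $A_0=X_0\mathbf 1\{|X_0|\le4\}$. By (2), $\|A_n\|_1\le4\Gamma_n$.

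Also $\mathbb E B_0^2\le1/16$ and $\mathbb E B_0^4\le1$. The variable $B_4$ is dominated in the order $\preceq$ by a sum of $16$ independent copies of $B_0$, so $\mathbb E B_4^4\le16+3=19$. For $n\ge4$ this gives
$$b_n\le4\Gamma_n+19^{1/4}b_{n-4}.$$
Since $19^{1/4}(3/4)^3<0.9$, (9) yields $b_n/\Gamma_n\le4+0.9\,b_{n-4}/\Gamma_{n-4}$. For $n<4$ we have $b_n\le2^{3/2}$ and $\Gamma_n\ge1$. By induction, $b_n\le40\Gamma_n$ for all $n$.

*Step 2: the fourth moment.* Let $m_j=\mathbb E X_j^4$, with $m_0\le1$. Hölder's inequality and the arithmetic–geometric mean inequality give
$$m_{j+1}\le2m_j+6(\mathbb E X_j^2)^2\le2m_j+6\,b_j^{4/3}m_j^{2/3}\le3m_j+32\,b_j^4.$$
Since $3(3/4)^4<1$, Step 1 and (9) imply
$$m_n\le3^n+C\sum_{j<n}3^{n-j-1}\Gamma_j^4\le C\,\Gamma_n^4.$$

Let $a_n$ be the supremum of $\|X_n\|_4$ over chains with $\|X_0\|_4\le1$. We have shown that $a_n\le C\Gamma_n$. Every tail of a chain is a chain, so $\Gamma_{nk}\le a_{nk}\le a_n^k$. Letting $k\to\infty$ gives
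$$g^n\le a_n\le C\,\Gamma_n\le Cg^n. \tag{10}$$
This proves (i).

*Step 3: sparse starting points.* Suppose that $X_0\in\{0,\pm1\}$ and $\Pr(X_0\ne0)=q$. We claim that
$$\|X_n\|_2\le Cg^nq^{1/\rho}. \tag{11}$$
If $2^nq\le1$, then $\|X_n\|_2\le(2^nq)^{1/2}\le(2^nq)^{1/\rho}$, as required. Otherwise, choose $k<n$ with $2^kq\in(\frac12,1]$. Then $\mathbb E X_k^4\le2^kq+3(2^kq)^2\le4$. By (10), $\|X_n\|_2\le Cg^{n-k}\le Cg^n(2q)^{1/\rho}$.

*Step 4: general starting points.* Suppose that $|X_0|$ has finitely many nonzero values $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. Then
$$X_0=\sum_i(\tau_i-\tau_{i-1})\operatorname{sign}(X_0)\mathbf 1\{|X_0|\ge\tau_i\}.$$
Splitting the chain and applying (11) to each term proves (ii). For general $X_0$, round $|X_0|$ up to a multiple of $\eta$. This increases $X_0$ in the order $\preceq$ and adds at most $\eta$ to $\Lambda(X_0)$. Let $\eta\to0$. ∎

### B. Proof of Theorem 3

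Let $\varphi$ be the standard Gaussian density. Write
$$g_D^2=2(1-\delta_D),\qquad\Delta\triangleq\frac1{12}\Big(\int\varphi^{1/3}\Big)^3=\frac{\sqrt3\,\pi}2.$$
We prove that, as $D\to\infty$,
$$\Delta/2-o(1)\le D^2\delta_D\le\Delta+o(1). \tag{12}$$
Since $\rho_D=2/(1+\log(1-\delta_D))$, this gives the stated limits. It also gives $\rho_D>2$ for all $D$, because $g_D$ is nondecreasing in $D$.

We use the following observation twice. Suppose that $U\preceq S$, $\mathbb E U^2=1$ and $\mathbb E S^2\to1$. Suppose also that $S$ is a sum of at least $2^D$ i.i.d. symmetric variables whose kurtosis $\mathbb E X^4/(\mathbb E X^2)^2$ is bounded. Then $U$ converges in law to a standard Gaussian. Indeed, $S$ does so by Lyapunov's theorem, and in Strassen's coupling $\mathbb E(S-U)^2=\mathbb E S^2-1\to0$.

*Upper bound in (12).* Let $d=\lfloor D/2\rfloor$ and $X_0=\xi$. Given $X_j$, write $X_j+X_j'$ as a uniform sign times its magnitude. Quantize the magnitude into $d$ cells with least mean squared error, and replace it by its conditional mean. This defines $X_{j+1}$, and the variance lost equals that error.

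As in Pierce's lemma (see [13, Sec. 6]), we use a fixed grid:
$$\text{the set }\{(d/i)^2-1:1\le i\le d\}\text{ has a point within }6(1+x)^{3/2}/d\text{ of each }x\ge0. \tag{13}$$
Indeed, the gap between the points indexed by $i$ and $i+1$ is at most $6d^2/(i+1)^3$. Beyond the largest point, $1+x\le(1+x)^{3/2}/d$.

Let $U$ be $X_j+X_j'$ scaled to unit variance. If $X_j$ has kurtosis at most $4$, then $\mathbb E U^4\le7/2$. By (13), the step loses a fraction at most $C/D^2$ of the variance. For large $D$, the kurtosis of $X_{j+1}$ is then again at most $4$. So both bounds hold for all $j$. For any choice $j=j(D)\ge D$, comparison with $2^{D+1}$ copies of $X_{j-D}$ now shows that $U$ is asymptotically Gaussian.

To bound the error for $|U|$, fix $A\ge1$ and $0<\eta<1/2$. Divide $[0,A]$ into intervals of length $v$, and let $w_i$ be their probabilities under the density $2\varphi$. Put
$$d_i=\Big\lfloor(1-2\eta)\,d\,w_i^{1/3}\Big/\sum_lw_l^{1/3}\Big\rfloor.$$
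In interval $i$, use its endpoints and a uniformly shifted grid of spacing $v/d_i$. Each point of the interval then has expected squared error at most $v^2/(12d_i^2)$. For values above $A$, use (13) with $\lfloor\eta d\rfloor$ points. For large $D$ this uses at most $d$ points in all, and the error is at most
$$\frac1{d^2}\left(\frac{\big(\sum_iv^{2/3}w_i^{1/3}\big)^3}{12(1-2\eta)^2}+\frac C{A\eta^2}+o(1)\right).$$
Let $D\to\infty$, $v\to0$, $A\to\infty$ and $\eta\to0$, in this order. The bracket tends to $\Delta/4$. Hence, uniformly in $j\ge D$,
$$\mathbb E X_{j+1}^2\ge2\big(1-(\Delta+o(1))D^{-2}\big)\,\mathbb E X_j^2.$$
Lemma 5(ii) now gives the upper bound in (12).

*Lower bound in (12).* Let $\lambda=g^2-D^{-3}$. By the upper bound, $\lambda=2-O(D^{-2})$.

Take a chain of length $n'$ from Lemma 5(i), and let $n\le n'$ maximize $\lambda^{-n}\mathbb E X_n^2$. The maximum tends to infinity with $n'$, and it is at most $(2/\lambda)^n$. We may therefore assume $n\ge D$. Put $Y_k=X_{n-k}/\|X_n\|_2$. For large $D$,
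$$2^{-k}\le\mathbb E Y_k^2\le\lambda^{-k},\qquad\mathbb E Y_k^4\le4\lambda^{-2k}. \tag{14}$$
The last bound follows by downward induction from $k=n$, using $\mathbb E Y_{k-1}^4\le2\mathbb E Y_k^4+6\lambda^{-2k}$ and $4\lambda^2\ge14$. Since $(2/\lambda)^D\to1$, comparison with $2^D$ copies of $Y_D$ shows that $Y_0$ is asymptotically Gaussian.

We next undo a small part of the quantization. Fix an integer $\ell\ge2$ and put $n_k=2^{\lfloor k/\ell\rfloor}$. Start with one copy of $Y_0$. For $k=0,\ldots,D-1$, replace $n_k$ of the current copies of $Y_k$, each by two independent copies of $Y_{k+1}$. Let $S$ be the sum of the resulting independent variables. Then $Y_0\preceq S$. Moreover, $S$ contains $n_k$ copies of $Y_k$ whenever $k<D$ and $\ell\nmid k$.

Bound the variance of each copy of $Y_k$ by $\lambda^{-k}$. A replacement at stage $k$ raises the total bound by $\lambda^{-k}(2/\lambda-1)$. In Strassen's coupling, therefore,
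$$\mathbb E(S-Y_0)^2\le\Big(\frac2\lambda-1\Big)\sum_{k\ge0}n_k\lambda^{-k}\le\frac{\delta_D}{1-2^{1/\ell-1}}+o(D^{-2}). \tag{15}$$
In particular, $S$ is asymptotically Gaussian too.

For large $D$ and $k\le D$, (14) shows that $2^{k/2}Y_k$ has variance in $[1,2]$ and fourth moment at most $5$. Its characteristic function at $|u|\le1$ therefore lies in $[0,e^{-u^2/4}]$. Given $1\le|\omega|\le2^{D/4}$, choose $k$ with $\ell\nmid k$ and $\omega^2\le2^k\le4\omega^2$. The copies of $Y_k$ in $S$ give
$$|\mathbb E e^{i\omega S}|\le e^{-n_k/16}\le\exp\big(-|\omega|^{2/\ell}/32\big).$$

Let $\tilde S=S+D^{-2}Z$, where $Z$ is an independent standard Gaussian. For large $D$, the characteristic function of $\tilde S$ is bounded by $\exp(-|\omega|^{2/\ell}/32)$ for all $|\omega|\ge1$. By dominated convergence and Fourier inversion, the density of $\tilde S$ converges uniformly to $\varphi$.

We now use the high-resolution quantization theorem [13, Theorem 6.2]. For an integrable, compactly supported $f\ge0$, it states that
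$$D^2\inf_{|\mathcal A|\le D}\int\operatorname{dist}(x,\mathcal A)^2f(x)\,dx\longrightarrow\frac1{12}\Big(\int f^{1/3}\Big)^3.$$
Apply it to $f=\varphi\mathbf 1_{[-A,A]}$. The density of $\tilde S$ is at least $(1-o(1))f$, and $Y_0$ takes at most $D$ values. Letting $A\to\infty$, we obtain
$$\liminf_{D\to\infty} D^2\,\mathbb E(\tilde S-Y_0)^2\ge\Delta.$$
Since $\mathbb E(\tilde S-Y_0)^2=\mathbb E(S-Y_0)^2+D^{-4}$, (15) gives $\liminf D^2\delta_D\ge(1-2^{1/\ell-1})\Delta$. Letting $\ell\to\infty$ completes the proof. ∎
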